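\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Assumption}[theorem]{Assumption}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\hbm}{h_{\mathrm{bm}}}
\newcommand{\Lbm}{L_{\mathrm{bm}}}
\newcommand{\td}{t_{\mathrm{delay}}}
\newcommand{\Pk}{\mathcal{P}_\kappa}
\newcommand{\Ps}{\mathcal{P}_{\mathrm{strict}}}
\newcommand{\M}{\mathcal{M}}

\title{\textbf{Stop--Go Lockdowns in the Optimal Control of an Epidemic with Penalized Capacity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a discounted SEIR control problem with suppression, delayed vaccination and costs linear in the controls, in which a hard cap on infections is replaced by a quadratic (Moreau--Yosida) penalty of weight $\kappa$. We determine what the penalized optimal policies do where their hard-constrained limit holds infections at capacity. They alternate between full lockdown and no suppression, and the rescaled infection curve converges to a unique periodic cycle. The number of lockdowns is asymptotic to $\sqrt\kappa\int dt/\tau(t)$, where the period $\tau$ solves a convex problem in two variables. This holds on compact parts of the arc that avoid finitely many times, provided the maximal vaccination rate differs from the incubation and recovery rates. Before the vaccine is available it holds along a subsequence. When the cost of suppression is proportional to prevalence, we also prove that optimal suppression is bang--bang for every $\kappa$, and we give a small-capacity regime in which every hard-constrained optimum has an arc at capacity.
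\end{abstract}

\section{Introduction}

When hospital beds are the scarce resource, the standard advice is to let infections rise to capacity and then hold them there by gradually relaxing restrictions. For the SIR model this advice is a theorem for several cost structures \cite{MSW,AFG,FG,FGLX}. With a latent period the problem is harder, because suppression acts only on the second derivative of the infected fraction.

Moosavi Ramezanzadeh \cite{MR} treats the SEIR problem, with delayed vaccination and discounting, by replacing the constraint $i\le I_{\max}$ with the penalty $\kappa(i-I_{\max})_+^2$. That paper proves that penalized optima converge weak-$*$, along subsequences, to hard-constrained optima. It then describes \emph{boundary-maintenance arcs}, on which partial suppression keeps the effective reproduction number at one, and presents them as the planner's alternative to bang--bang control. Weak-$*$ convergence, however, only determines time averages. It does not say what a planner facing a steep but finite cost of overflow should do. We answer this question in three steps.

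First, for the cost functional of \cite{MR}, partial suppression is never optimal in the penalized problem. For every $\kappa$, optimal suppression is zero or maximal at almost every time (Theorem~\ref{thm:bb}). Penalized optima therefore have no boundary-maintenance arcs.

Second, we identify what replaces these arcs (Theorem~\ref{thm:main}). Where the limit policy holds the epidemic at capacity, the penalized optimum performs a regular cycle of closures and reopenings. The period is $\tau(t)/\sqrt\kappa$ to leading order, and
\[
\#\{\text{lockdowns starting in }K\}\sim\sqrt\kappa\int_K\frac{dt}{\tau(t)} .
\]
Here $K$ is any compact subinterval of the arc that avoids a finite set of times. Before the vaccine is available, the statement is along a subsequence. The theorem covers the prevalence-scaled cost of \cite{MR}, the prevalence-independent cost of \cite{MSW} with discounting, and their sums. It concerns all global minimizers, and assumes no uniqueness, constraint qualification, strict complementarity or switching structure. The only nondegeneracy hypothesis is that the maximal vaccination rate differs from the incubation and recovery rates.

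Third, boundary-maintenance arcs do occur in the hard-constrained problem of \cite{MR}. We prove this for small capacity, under explicit inequalities on the data (Theorem~\ref{thm:occur}). In that regime the number of lockdowns has a closed form.

The closest earlier work is by Sheffield \cite{Sh}. For the linearized SEIR model with prevalence confined between two hard bounds, he showed that constant policies are the worst and that optimal ones travel between the bounds at full speed. The gain from varying the growth rate, and the use of full-speed strokes, appear there. Periodic closures are also studied in \cite{HBS}. In our problem the dynamics are nonlinear and no lower bound fixes the size of a cycle. The size is selected by the shadow price of capacity, and much of the proof consists in controlling that price. For control-affine problems with hard constraints, see \cite{ABG} for constraints of first order and \cite{BFLT} for local syntheses with constraints of second order. We know of no earlier asymptotic description of the switchings created by penalizing such a constraint.

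Several tools are borrowed. The integration by parts in Lemma~\ref{lem:compare} is Goh's transformation \cite{Goh}. Representing the adjoint as the gradient of the remaining cost follows \cite{AV}, and the time-shift identity for the Hamiltonian is Michel's \cite{Mi}. Rescaling to a problem with periodic minimizers comes from the study of microstructure \cite{LM,Mu,AM}. The choice of blow-up points is modeled on \cite{PQS}, and one estimate uses De Giorgi's iteration.

\textbf{Plan of Paper:} Section 2 analyzes the dynamics and solves the model problem that defines the cycle. Section 3 derives the optimality conditions and proves the two main theorems. Section 4 treats small capacity, and Section 5 concludes.

\textbf{Notation:} We write $I=I_{\max}$, $\beta_h=\beta-h$ and $y_+=\max\{y,0\}$. Brackets $\langle\cdot\rangle$ denote the mean of a periodic function. Dots are time derivatives, and primes are derivatives in other variables. Positive constants $c,C$ may change from line to line. Along a sequence $\kappa_n\to\infty$ they do not depend on $n$.

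\section{Analysis of the Controlled System}

The state $x=(s,e,i)$ obeys $\dot x=f(x,u,h)$, where
\begin{equation}\label{eq:seir}
\dot s=-\beta_h si-us,\qquad \dot e=\beta_h si-\sigma e,\qquad \dot i=\sigma e-\gamma i .
\end{equation}
A measurable control is \emph{admissible} if $0\le h\le h_{\max}$, $0\le u\le u_{\max}$, and $u=0$ before $\td$. A \emph{lockdown} is a maximal interval on which $h=h_{\max}$.

\begin{Assumption}[Parameters]\label{ass}
Throughout, $\sigma,\gamma>0$, $0<h_{\max}<\beta$, $u_{\max},\td\ge0$ and $0<I<1$. The initial state satisfies $s_0,i_0>0$, $e_0\ge0$ and $s_0+e_0+i_0\le1$.
\end{Assumption}

Solutions are global, and all three components are positive for $t>0$.

\subsection{Dependence on the initial state}

\begin{lemma}[Subexponential Sensitivity]\label{lem:sens}
Let $Q\subset(0,\infty)^3$ be compact and $\varepsilon>0$. For a fixed admissible control, the first and second derivatives of $x(t)$ with respect to $x(t_0)\in Q$ are bounded by $C\ee^{\varepsilon(t-t_0)}$ for $t\ge t_0$. The constant does not depend on $t_0$ or on the control.
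\end{lemma}

\begin{proof}
Since $\frac{d}{dt}(s+e+i)\le-\gamma i$, the state and $\int_{t_0}^\infty i\,dt$ are bounded. The ratios $r_1=e/i$ and $r_2=si/e$ are bounded above, because
\[
\dot r_1=\beta_hs+(\gamma-\sigma)r_1-\sigma r_1^2,\qquad
\dot r_2\le r_2\bigl(\sigma+\sigma r_1-(\beta-h_{\max})r_2\bigr).
\]
In the coordinates $(\log s,\log e,\log i)$ the vector field is $(-\beta_hi-u,\ \beta_hr_2-\sigma,\ \sigma r_1-\gamma)$. Its first and second derivatives are thus bounded along solutions, and its linearization is
\[
\dot z_1=-\beta_hi\,z_3,\qquad \dot z_2=\beta_hr_2(z_1+z_3-z_2),\qquad \dot z_3=\sigma r_1(z_2-z_3).
\]
The function $Z=\max\{|z_2|,|z_3|\}$ satisfies $\dot Z\le C|z_1|$, and $|\dot z_1|\le\beta iZ$. For any $\eta>0$ it follows that
\[
\frac{d}{dt}\bigl(|z_1|+\eta Z\bigr)\le\bigl(C\eta+\beta i/\eta\bigr)\bigl(|z_1|+\eta Z\bigr).
\]
As $i$ is integrable, the propagator from $t'$ to $t$ is bounded by $C_\eta\ee^{C\eta(t-t')}$. Variation of constants bounds the second derivatives by $C_\eta'\ee^{2C\eta(t-t_0)}$. Take $\eta$ small and return to the bounded variables $x$.
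\end{proof}

\subsection{Coordinates near capacity}

A \emph{boundary-maintenance arc} is an open interval on which $i\equiv I$. On it $e=\gamma I/\sigma$, $\dot s=-(\gamma I+us)$ and
\[
h=\hbm(s):=\beta-\gamma/s .
\]
Since $s$ decreases at a rate at least $\gamma I$, the arc is bounded and $0<\hbm(s)<h_{\max}$ on it.

When $u$ is constant we use the affine coordinates
\begin{equation}\label{eq:coord}
y=i-I,\qquad v=\dot y=\sigma e-\gamma i,\qquad S=s+\frac{v+(\sigma+\gamma-u)y}{\sigma}.
\end{equation}
With $\omega=(\sigma-u)(\gamma-u)/\sigma$, system \eqref{eq:seir} becomes
\begin{equation}\label{eq:flat}
\begin{aligned}
\dot S&=-(\gamma I+uS)-\omega y,\\
\ddot y&=\sigma\beta_hsi-(\sigma+\gamma)v-\sigma\gamma i
=\sigma SI\bigl(\hbm(S)-h\bigr)+O(|y|+|v|).
\end{aligned}
\end{equation}
We may therefore prescribe $y$ and recover $S$ and $h$ from it. Put
\begin{equation}\label{eq:ab}
a(S)=\sigma SI\,\hbm(S),\qquad b(S)=\sigma SI\bigl(h_{\max}-\hbm(S)\bigr).
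\end{equation}
For small $(y,v)$, the recovered $h$ is admissible if $\ddot y$ lies in $[-b(S),a(S)]$ with a margin $C(|y|+|v|)$. Two trajectories with the same initial state have the same final $S$ if they have the same \emph{mass} $\int\ee^{ut}y\,dt$.

\subsection{Stop--go cycles}\label{sec:cycles}

Fix constants $a,b,k>0$ and $\mu$. The model problem concerns functions $Y(\theta)$ with $-b\le Y''\le a$ and the Lagrangian
\[
\mathcal L(Y,Y')=G(Y)-kY'^2,\qquad G(Y)=Y_+^2-\mu Y .
\]
Set
\begin{equation}\label{eq:mustar}
\zeta=\frac{a}{a+b},\qquad \mu^*=\frac{2kab}{a+2b}.
\end{equation}
Differentiation shows that every $X\in W^{2,\infty}_{\rm loc}$ satisfies
\begin{equation}\label{eq:calib}
\mu^*X-kX'^2=\frac{2kb}{a+2b}\left[\Bigl(X-\frac{X'^2}{2b}\Bigr)(X''+a)-\Bigl(XX'-\frac{X'^3}{6b}\Bigr)'\right].
\end{equation}

Let $\xi\le0$ be the even $1$-periodic $C^1$ function with $\xi(0)=0$, $\xi''=-b$ for $|\theta|<\zeta/2$, and $\xi''=a$ on the rest of the period. For $X=-\xi$ the product in \eqref{eq:calib} vanishes, so
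\begin{equation}\label{eq:xi}
k\langle\xi'^2\rangle=\mu^*\langle-\xi\rangle .
\end{equation}
The \emph{cycle} with top $m$ and period $\tau$ is $m+\tau^2\xi(\theta/\tau)$. By \eqref{eq:xi}, its mean Lagrangian is $F(m,\tau^2)$, where
\begin{equation}\label{eq:F}
F(m,\alpha)=\bigl\langle(m+\alpha\xi)_+^2\bigr\rangle-\mu m+(\mu-\mu^*)\,\alpha\,\langle-\xi\rangle,\qquad m\in\mathbb R,\ \alpha\ge0 .
\end{equation}

\begin{lemma}[The Optimal Cycle]\label{lem:cell}
Let $\mu>\mu^*$. Then $F$ has a unique minimizer $(m_*,\tau_*^2)$, which depends continuously on $(a,b,k,\mu)$. Moreover $m_*,\tau_*>0$ and $\lambda:=\min F<\min G$. Define
\begin{equation}\label{eq:tau}
\tau_0^2=\frac{30k}{1+2\zeta(1-\zeta)} .
\end{equation}
If $12\mu\ge\tau_0^2\,\zeta(1-\zeta)(2a+b)$, then $\tau_*=\tau_0$.
\end{lemma}

\begin{proof}
The function $F$ is convex and $C^1$. It is also coercive. Indeed, for a large fixed $C$, the linear terms are at least $c(|m|+\alpha)$ when $\alpha\ge Cm$, while the first term is at least $cm^2$ when $\alpha\le Cm$.

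On $\{\alpha=0\}$ the minimum is $\min G$, attained at $m=\mu/2$, and there $\partial_\alpha F=-\mu^*\langle-\xi\rangle<0$. Hence $\lambda<\min G<0$, and every minimizer has $\alpha>0$ and $m>0$. For $m>0$ we have $m+\alpha\xi>0$ near $\theta=0$, where $\xi$ is not constant. So $F$ is strictly convex on $\{m>0\}$. This gives uniqueness, and continuity follows.

Put $\pi_0=\zeta(1-\zeta)$. Integrating the parabolic pieces gives
\[
\langle\xi'^2\rangle=\frac{(a+b)^2\pi_0^2}{12},\quad
\operatorname{Var}\xi=\frac{(a+b)^2\pi_0^2(1+2\pi_0)}{720},\quad
\langle\xi\rangle-\min\xi=\frac{\pi_0(2a+b)}{24}.
\]
For a nonnegative cycle, $\nabla F=0$ says that its mean is $\mu/2$ and that $2\alpha\operatorname{Var}\xi=k\langle\xi'^2\rangle$, that is, $\alpha=\tau_0^2$. The stated inequality says that this cycle is nonnegative.
\end{proof}

We write $Y_*(\theta)=m_*+\tau_*^2\xi(\theta/\tau_*)$.

\begin{proposition}[Rigidity]\label{prop:rigid}
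Let $\mu>\mu^*$, and let $Y:\mathbb R\to\mathbb R$ be bounded with $-b\le Y''\le a$. Suppose that no compactly supported modification obeying these bounds on the second derivative lowers $\int\mathcal L$. Then $Y$ is a translate of $Y_*$.
\end{proposition}

\begin{proof}
Call $\int_J(\mathcal L-\lambda)\,d\theta$ the \emph{excess} of a set $J$, and call a component of $\{Y'\ne0\}$ a \emph{stroke}.

\textbf{Step 1: bounded strokes have nonnegative excess.}
Suppose that $Y$ covers $[m-d,m]$ on a bounded stroke. Since $Y'$ vanishes at both ends,
\[
Y'^2\le\min\{2a(Y-m+d),\ 2b(m-Y)\}.
\]
Equality describes half of the cycle with top $m$ and $\tau^2\max|\xi|=d$. The excess of the stroke is
\[
\int_{m-d}^m\Bigl(\frac{G(Y)-\lambda}{|Y'|}-k|Y'|\Bigr)dY .
\]
As $G>\lambda$, the integrand is strictly decreasing in $|Y'|$. The excess is therefore at least $\frac\tau2(F(m,\tau^2)-\lambda)\ge0$, and it vanishes only for half a period of $Y_*$.

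\textbf{Step 2: the total excess is finite.}
Note that $Y'$ is bounded. On any long interval we can replace $Y$ by $Y_*$, attached at the ends by cubic polynomials on intervals of a fixed large length. Hence the excess of every interval is at most a constant.

Choose $c>0$ such that $\mathcal L-\lambda\ge c$ whenever $|Y'|\le c$. On an unbounded stroke $Y'$ would tend to $0$ and the excess would diverge, so all strokes are bounded. The set $\{Y'=0\}$ and the strokes with $\max|Y'|\le c$ have finite total length. Each half-line thus contains infinitely many other strokes. Their heights are bounded below and their excesses tend to zero, so their tops tend to $m_*$ by Step 1. We obtain $\theta_j^\pm\to\pm\infty$ with $Y'(\theta_j^\pm)=0$ and $Y(\theta_j^\pm)\to m_*$.

\textbf{Step 3: the total excess is zero.}
Let $N=\lfloor(\theta_j^+-\theta_j^-)/\tau_*\rfloor$. Concatenate $2N$ half-cycles with turning levels
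\[
Y(\theta_j^-),\ m_*-d,\ m_*,\ m_*-d,\ \dots,\ m_*,\ m_*-d,\ Y(\theta_j^+),\qquad d=\tau^2\max|\xi| .
\]
The duration is continuous in $\tau$ and equals $N\tau+o(1)$ near $\tau_*$. It therefore equals $\theta_j^+-\theta_j^-$ for some $\tau=\tau_*+O(1/N)$. The excess of this competitor is $(N-1)\tau(F(m_*,\tau^2)-\lambda)+o(1)$, which tends to zero because $\nabla F(m_*,\tau_*^2)=0$. So $Y$ has total excess zero. Every stroke is then half a period of $Y_*$ and $\{Y'=0\}$ is a null set, which proves the claim.
\end{proof}

A pair $(Y,\Phi)$ with $-b\le Y''\le a$ is an \emph{extremal} if
\begin{equation}\label{eq:ext}
\Phi''=G'(Y)+2kY'',\qquad \Phi Y''=\min\{a\Phi,-b\Phi\}\quad\text{a.e.}
\end{equation}

\begin{lemma}[Extremals]\label{lem:ext}
Let $\mu>\mu^*$.
\begin{enumerate}
\item No extremal on a bounded interval has $Y<0$ inside and $Y=Y'=0$ at both ends.
\item If $(Y_*,\Phi)$ is an extremal on $\mathbb R$ and $\Phi$ is bounded, then the zeros of $\Phi$ are simple and are exactly the jump points of $Y_*''$.
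\end{enumerate}
\end{lemma}

\begin{proof}
By differentiation, $\mathcal H=G(Y)+kY'^2-\Phi'Y'+\min\{a\Phi,-b\Phi\}$ is constant along an extremal, and
\begin{equation}\label{eq:virial}
(\Phi Y'-2\Phi'Y+4kYY')'=\mathcal H-\mathcal L-2\bigl(YG'(Y)-kY'^2\bigr).
\end{equation}

1. Evaluating at an endpoint gives $\mathcal H\le0$. For $Y<0$ the right side of \eqref{eq:virial} is $\mathcal H-3\mathcal L$, so $\int\mathcal L\le0$. Extend $X=-Y$ by zero. From $X\ge0$ and $X''\le b$ we get $X'^2\le2bX$. Then \eqref{eq:calib} gives $\int\mathcal L\ge(\mu-\mu^*)\int X>0$, a contradiction.

2. Since $\Phi''$ is periodic and $\Phi$ is bounded, $\Phi$ is periodic. The mean of $YG'(Y)-kY'^2$ is the derivative of $r\mapsto F(rm_*,r\tau_*^2)$ at $r=1$, which is zero. Averaging \eqref{eq:virial} gives $\mathcal H=\lambda$. At a zero of $\Phi$ we therefore have $\Phi'Y'=G(Y)+kY'^2-\lambda>0$. The second condition in \eqref{eq:ext} identifies the zeros with the jumps.
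\end{proof}

\section{Dynamic Optimization}

\subsection{Problem Formulations}

Fix $\delta>0$ and $c_0,c_H,c_{NH},c_V\ge0$ with $c_0+c_H>0$. Put
\begin{gather*}
w(i)=c_0+c_Hi,\qquad \rho(i)=w(i)/i,\\
L_0=w(i)h+c_{NH}i+c_Vus,\qquad L_\kappa=L_0+\kappa(i-I)_+^2 .
\end{gather*}
The two problems, posed over admissible controls, are
\[
\boxed{
\begin{aligned}
(\Pk)\quad&\text{minimize } J_\kappa=\int_0^\infty \ee^{-\delta t}L_\kappa\,dt,\\
(\Ps)\quad&\text{minimize } J_0=\int_0^\infty \ee^{-\delta t}L_0\,dt\quad\text{subject to } i(t)\le I\text{ for all }t .
\end{aligned}}
\]
The problems of \cite{MR} are those with $c_0=0$. We use the following facts from \cite[Section 3]{MR}. They are unaffected by the weak-$*$ continuous term $c_0\int\ee^{-\delta t}h\,dt$.
\begin{itemize}
\item Admissible controls form a weak-$*$ sequentially compact set. Along a convergent sequence, the states converge locally uniformly and $J_0$ converges.
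\item $\Pk$ has a solution. If $\Ps$ is feasible and $\kappa_n\to\infty$, every weak-$*$ limit of solutions of $\mathcal P_{\kappa_n}$ solves $\Ps$.
\end{itemize}
Along such a convergent sequence $\min J_{\kappa_n}$ is at most the value of $\Ps$. Hence
\begin{equation}\label{eq:pen0}
\kappa_n\int_0^\infty\ee^{-\delta t}(i_n-I)_+^2\,dt\to0 .
\end{equation}

\subsection{Optimality conditions and the bang--bang property}

Let $(u,h)$ solve $\Pk$. Let $\mathcal T(t,\bar x)$ be the cost, discounted to time $t$, of using this same control from time $t$ on, starting at $\bar x$. By Lemma~\ref{lem:sens} with $2\varepsilon<\delta$, on compact subsets of $(0,\infty)^3$,
\begin{equation}\label{eq:tail}
\nabla\mathcal T(t,\cdot)\ \text{ is Lipschitz with constant }C(1+\kappa).
\end{equation}
For $t>0$ let $W(t)=\mathcal T(t,x(t))$ be the remaining cost and let $p=(p_s,p_e,p_i)=\nabla\mathcal T(t,x(t))$. Define
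\[
\chi=p_s-c_V,\quad P=p_e-p_s,\quad D=p_i-p_e,\quad \phi=sP-\rho(i),
\]
and the Hamiltonian
\begin{equation}\label{eq:H}
H=L_\kappa+p\cdot f=w(i)h+c_{NH}i+\kappa y_+^2+\beta_hsiP-us\chi+vD-\gamma ip_e .
\end{equation}

\begin{proposition}[Adjoint System]\label{prop:pmp}
Almost everywhere,
\begin{align}
\dot\chi&=(\delta+u)\chi+\delta c_V-\beta_hiP,\label{eq:chi}\\
\dot P&=(\delta+\beta_hi)P-\sigma D-u\chi,\label{eq:P}\\
\dot p_i&=(\delta+\gamma)p_i-c_Hh-c_{NH}-2\kappa y_+-\beta_hsP,\label{eq:pi}\\
\dot D&=\Bigl(\delta+\sigma+\frac{\sigma e}{i}\Bigr)D+\frac{c_0h}{i}-\frac{\kappa y_+(i+I)+us\chi+H}{i}.\label{eq:D}
\end{align}
We have $h=h_{\max}$ where $\phi>0$ and $h=0$ where $\phi<0$. After $\td$, $u=u_{\max}$ where $\chi>0$ and $u=0$ where $\chi<0$. In particular $u\chi\ge0$ at almost all times. Finally $H\ge\delta W\ge0$, and $H=\delta W$ after $\td$.
\end{proposition}

\begin{proof}
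On $[0,T]$ the control solves a free-endpoint problem with the $C^1$ terminal cost $\ee^{-\delta T}\mathcal T(T,\cdot)$. The classical maximum principle applies in normal form, and the chain rule identifies its current-value adjoint with $p$. This gives $\dot p=\delta p-H_x$, which is \eqref{eq:chi}--\eqref{eq:pi}. It also gives the sign rules, since $H_h=-i\phi$ and $H_u=-s\chi$. To obtain \eqref{eq:D}, subtract $\dot p_e=\delta p_e-\sigma D$ from \eqref{eq:pi} and eliminate $\gamma p_i-\beta_hsP$ using \eqref{eq:H}.

At a Lebesgue point $t$, hold the current control value for a time $\epsilon$, and then apply the remaining control with delay $\epsilon$. This is admissible, so
\[
W(t)\le\epsilon L_\kappa+\ee^{-\delta\epsilon}\mathcal T(t,x(t)+\epsilon f)+o(\epsilon).
\]
Thus $H\ge\delta W$. If $t>\td$, the remaining control may also be advanced by $\epsilon$. Then
\[
W(t)\le\mathcal T(t+\epsilon,x(t))=W(t+\epsilon)-\epsilon\,p\cdot f+o(\epsilon),
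\]
and $\dot W=\delta W-L_\kappa$ gives $H\le\delta W$.
\end{proof}

\begin{lemma}[Short Variations]\label{lem:compare}
Replace $h$ by $\tilde h$ on an interval $[t_1,t_2]\subset(0,\infty)$ of small length $r$, and write $\Delta$ for the resulting differences. If $\Delta x(t_2)=O(r^2)$, then
\begin{equation}\label{eq:compare}
\Delta J_\kappa=\int_{t_1}^{t_2}\ee^{-\delta t}\bigl\{\kappa B-\tilde\imath\,\phi\,\Delta h-\hat k\,(\Delta v)^2\bigr\}dt+O\bigl(r^4+\kappa|\Delta x(t_2)|^2\bigr),
\end{equation}
where
\[
B=\tilde y_+^2-y_+^2-2y_+\Delta y,\qquad
\hat k=\frac{\delta\rho(i)-\rho'(i)(2\sigma s+v)+\delta\phi-\dot\phi}{2\sigma^2s^2}.
\]
The error is uniform in $\kappa$ while $p$ stays bounded and $x$ stays in a compact subset of $(0,\infty)^3$.
\end{lemma}

\begin{proof}
By \eqref{eq:tail}, the cost after $t_2$ changes by $\ee^{-\delta t_2}p\cdot\Delta x(t_2)+O((1+\kappa)|\Delta x(t_2)|^2)$. Write the linear term as the integral of $\frac d{dt}(\ee^{-\delta t}p\cdot\Delta x)$. Up to this error, $\Delta J_\kappa$ is the discounted integral of $\Delta H-H_x\cdot\Delta x$, with $p$ held fixed. This equals
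\[
\kappa B+\beta_hP\,\Delta s\,\Delta i+\tilde\imath\,\Delta h\,(\Delta\rho-\phi-P\Delta s).
\]
Put $z=\log(\tilde s/s)$. Then $\tilde\imath\,\Delta h=\dot z+\beta_h\Delta i$, and the expression becomes
\[
\kappa B-\tilde\imath\,\phi\,\Delta h-sP\,\frac{d}{dt}(\ee^z-1-z)+(\dot z+\beta_h\Delta i)\Delta\rho .
\]
We have $z=O(r)$, while $\Delta i$ and $\Delta(s+e)$ are $O(r^2)$. Hence $\Delta v=-\sigma sz+O(r^2)$. Integrate the last two terms by parts, using $sP=\phi+\rho(i)$ and $z(t_2)=O(r^2)$. They contribute
\[
\int_{t_1}^{t_2}\ee^{-\delta t}\Bigl\{\bigl(\dot\phi+\rho'v-\delta\phi-\delta\rho\bigr)\frac{z^2}{2}-\rho'z\,\Delta v\Bigr\}dt+O(r^4),
\]
which gives \eqref{eq:compare}. The bound on $\dot\phi$ needed here comes from \eqref{eq:P}.
\end{proof}

\begin{theorem}[No Partial Suppression]\label{thm:bb}
Let $\kappa>0$ and let $(u,h)$ solve $\Pk$. If $c_0=0$, then $h\in\{0,h_{\max}\}$ almost everywhere. If $c_0>0$, this holds almost everywhere on $\{t:\dot i\ge-2\sigma s\}$.
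\end{theorem}

\begin{proof}
Otherwise $\eta\le h\le h_{\max}-\eta$, for some $\eta>0$, on a bounded subset $\Omega$ of positive measure of the set in question. There $\phi=\dot\phi=0$ a.e. As $\rho'=-c_0/i^2$, we have $\hat k\ge c>0$ a.e.\ on $\Omega$.

Let $t_1>0$ be a density point of $\Omega$. Split $\Omega\cap[t_1,t_1+r]$ into an earlier and a later part of equal measure. Take $\Delta h=\eta$ on the first, $-\eta$ on the second, and $0$ elsewhere. Then
\[
\Delta x(t)=(1,-1,0)\,s(t_1)i(t_1)\int_{t_1}^t\Delta h+O(r^2).
\]
It follows that $\Delta x(t_1+r)=O(r^2)$, $B=O(r^4)$ and $\phi\,\Delta h=0$. The integral of $(\Delta v)^2$ is at least $cr^3$ over the part of the interval in $\Omega$, and is $o(r^3)$ over the rest. So \eqref{eq:compare} is negative for small $r$, a contradiction.
\end{proof}

\subsection{The cost near a boundary-maintenance arc}

Let $u$ be constant, write $\bar\rho=\rho(I)$, and put $\Lbm(S)=w(I)\hbm(S)+c_{NH}I+c_VuS$. Let $V$ be any solution of
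\begin{equation}\label{eq:V}
\delta V=\Lbm(S)-(\gamma I+uS)V' .
\end{equation}
The derivatives $q=V'$ of such solutions are exactly the solutions of
\begin{equation}\label{eq:q}
(\gamma I+uS)\,q'=\frac{\gamma w(I)}{S^2}+uc_V-(\delta+u)q .
\end{equation}
Define
\begin{align}
k(S)&=\frac{\delta\bar\rho}{2\sigma^2S^2}+\frac{c_0}{\sigma SI^2}>0,\label{eq:k}\\
\mu(S,q)&=\omega\Bigl(q+\frac{\bar\rho}{S}\Bigr)+\frac{uc_V}{\sigma}(\delta+\sigma+\gamma-u)
+\frac{\delta\bar\rho}{\sigma S}\Bigl(\delta+\sigma+\gamma-2u-\frac{\gamma I}{S}\Bigr)\notag\\
&\qquad-c_H\hbm(S)-c_{NH}-\frac{\gamma\bar\rho}{S}.\label{eq:mu}
\end{align}
Through \eqref{eq:ab}, \eqref{eq:mustar} and \eqref{eq:k}, $\mu^*$ is a rational function of $S$, and $\zeta=\hbm/h_{\max}$.

\begin{lemma}[Normal Form]\label{lem:normal}
Put $g(S)=-(\delta\bar\rho/S+c_Vu)/\sigma$ and $U=\rho(i)\log(s/S)+g(S)y-V(S)$. Along any trajectory with $(y,v)$ small and $S$ in a compact subset of $(0,\infty)$,
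\begin{equation}\label{eq:normal}
L_0=\dot U-\delta U-\mu(S,V'(S))\,y-k(S)v^2+O\bigl(y^2+|yv|+|v|^3\bigr).
\end{equation}
Moreover, no solution of \eqref{eq:q} is a rational function.
\end{lemma}

\begin{proof}
Write $\partial_\delta=\frac d{dt}-\delta$ and $z=\log(s/S)$. From $hi=\beta i+\dot s/s+u$ and \eqref{eq:flat}, the quantity $L_0-\partial_\delta(\rho(i)z-V)$ equals
\begin{align*}
\Psi(S,y,v)={}&\beta w(i)+c_{NH}i+c_Vus-\rho(i)\frac{\gamma I+\omega y}{S}+\bigl(\delta\rho(i)-\rho'(i)v\bigr)z\\
&-(\gamma I+uS+\omega y)V'-\delta V .
\end{align*}
At $y=v=0$ we have $\Psi=0$ by \eqref{eq:V}, $\Psi_v=g$ and $\Psi_{vv}=-2k$. Using $I\rho'(I)=c_H-\bar\rho$, we also find
\[
\Psi_y=c_H\hbm+c_{NH}+\frac{\gamma\bar\rho}S-\omega\Bigl(V'+\frac{\bar\rho}S\Bigr)+(\sigma+\gamma-u)g .
\]
Finally $gv=\partial_\delta(gy)+\bigl(\delta g+(\gamma I+uS)g'\bigr)y+O(y^2)$. The coefficients of $y$ add up to $-\mu$.

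If $q$ solves \eqref{eq:q}, then $Q=q+\bar\rho/S$ solves
\[
(\gamma I+uS)Q'=uc_V-(\delta+u)Q+\delta\bar\rho/S .
\]
Suppose that $Q$ is rational. If it has a pole at $0$, the left side has a pole of higher order than the right side. If it has none, only the right side has a pole. Both cases are impossible.
\end{proof}

For a trajectory on $[t_1,t_2]$ we call
\[
\mathcal I=\int_{t_1}^{t_2}\ee^{-\delta t}L_\kappa\,dt-\bigl[\ee^{-\delta t}U\bigr]_{t_1}^{t_2}
\]
its \emph{reduced cost}. Resting at $y\equiv0$ has reduced cost zero. We build competitors from rest and two other pieces, in a range of $S$ where $a,b\ge c$.

\textbf{Bounces.} From $y=v=0$ at time $t_1$, with $S=S_1$, follow
\[
y(t)=(1-C\epsilon)\,\epsilon^2\,\xi\bigl((t-t_1)/\epsilon\bigr),\qquad t_1\le t\le t_1+\epsilon,
\]
where $\xi$ is built from $a(S_1)$ and $b(S_1)$. For a large fixed $C$ and small $\epsilon$ this is admissible and returns to $y=v=0$. Its mass is continuous in $\epsilon$ and comparable to $-\epsilon^3$. By \eqref{eq:xi} and \eqref{eq:normal},
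\begin{equation}\label{eq:bounce}
\mathcal I=\ee^{-\delta t_1}\langle-\xi\rangle\bigl(\mu(S_1,V'(S_1))-\mu^*(S_1)\bigr)\epsilon^3+O(\epsilon^4).
\end{equation}

\textbf{Junctions.} If $|y_1|+v_1^2\le CA$ with $A$ small, the cubic
\begin{equation}\label{eq:junction}
y=(1-\theta)^2\bigl[(1+2\theta)y_1+\theta Tv_1\bigr],\qquad \theta=(t-t_1)/T,\quad T=C_1\sqrt A,
\end{equation}
steers $(y_1,v_1)$ to $(0,0)$. It is admissible for a large fixed $C_1$. Its mass and its reduced cost without the penalty are $O(A^{3/2})$, and its penalty is $O(\kappa A^{5/2})$. A junction from $(0,0)$ to $(y_1,v_1)$ is built in the same way with time reversed.

\subsection{The shadow price of capacity}\label{sec:price}

For the rest of this section we fix the following setting. The problem $\Ps$ is feasible, $\kappa_n\to\infty$, and solutions $(u_n,h_n)$ of $\mathcal P_{\kappa_n}$ converge weak-$*$ to $(u,h)$. The interval $E$ is a boundary-maintenance arc of the limit, whose remaining cost is $W$. In estimates that involve only the $n$th solution we drop the index, and take $n$ large.

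\begin{proposition}[Convergence of Shadow Prices]\label{prop:mult}
Along a subsequence, there is a finite subset of $E$ such that the following holds on each component $E'$ of its complement, locally uniformly.
\begin{enumerate}
\item The control $u$ is a constant in $\{0,u_{\max}\}$, and $u_n=u$ for large $n$.
\item $p_{s,n}\to q(s)$ for a solution $q$ of \eqref{eq:q}. After $\td$,
\begin{equation}\label{eq:qW}
q(s)=\frac{\Lbm(s)-\delta W}{\gamma I+us}.
\end{equation}
\item $\phi_n\to0$ and $\dot\phi_n\to0$. With $\mu(t)=\mu(s(t),q(s(t)))$,
\begin{equation}\label{eq:phi2}
\frac{\ddot\phi_n}{\sigma s_n}=2\kappa_n(y_n)_+-\mu(t)+2k(s)\,\ddot y_n+o(1).
\end{equation}
\end{enumerate}
Also $2\kappa_n(y_n)_+\to\mu$ in the sense of distributions on $E'$.
\end{proposition}

\begin{proof}
Remove $\td$ from $E$. Since $h_n\rightharpoonup^*\hbm\in(0,h_{\max})$, every fixed subinterval contains a zero of $\phi_n$ for large $n$. At such a zero $P_n=\rho(i_n)/s_n$ is bounded.

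\textbf{Step 1: bounds for $P$ and $D$.}
Let $K$ be a compact subinterval, and let $K_n\to K$ be intervals whose endpoints are zeros of $\phi_n$. Put $M_n=1+\max_{K_n}(|P|+|\chi|)$. By \eqref{eq:P}, $|\dot P+\sigma D|\le CM_n$. So every subinterval of fixed length contains a point where $|D|\le CM_n$.

Since $H\ge0$ and $u\chi\ge0$, equation \eqref{eq:D} gives $\dot D\le(\delta+\sigma+\sigma e/i)D+C$. Upper bounds on $D$ thus propagate forward, and lower bounds propagate backward. Hence $|D|\le CM_n$ on compact subsets of the interior of $K$. Moreover $\dot P\le CM_n$ on the first two thirds of $K_n$, and $\dot P\ge-CM_n$ on the last two thirds. Every point of $K_n$ lies between two zeros of $\phi_n$ at distance $o(1)$, so either one-sided bound gives
\[
\max_{K_n}|P|\le C+o(M_n).
\]

\textbf{Step 2: $M_n$ is bounded.}
Suppose that $M_n\to\infty$ along a subsequence. By Step 1 and \eqref{eq:chi}, we may assume that $\chi_n/M_n$ converges uniformly to a nonzero solution of $\dot{\bar\chi}=(\delta+u)\bar\chi$. By \eqref{eq:H} and \eqref{eq:pen0}, $H_n/M_n\to-(us+\gamma I)\bar\chi$ in distributions. As $H_n\ge0$, we get $\bar\chi<0$, and so $u_n=0$ for large $n$. Now \eqref{eq:P} shows that $D_n/M_n\to0$ in distributions. Dividing \eqref{eq:D} by $M_n$ and passing to the limit gives $0\le\gamma\bar\chi$, a contradiction.

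\textbf{Step 3: vaccination.}
The adjoints are now locally bounded. The $\phi_n$ are locally equi-Lipschitz with increasingly dense zeros, so $\phi_n\to0$. Along a subsequence $\chi_n\to\chi$ locally uniformly, where
\[
\dot\chi=(\delta+u)\chi+\delta c_V-\gamma w(I)/s^2 .
\]
The forcing term is strictly decreasing in time. Rolle's theorem, applied to $\chi\exp(-\int(\delta+u))$, shows that $\chi$ has at most two zeros. Removing them gives assertion 1, and \eqref{eq:q} holds for $q=\chi+c_V$.

Next, $H_n=L_{\kappa_n}+p_n\cdot\dot x_n$ tends to $\Lbm-(\gamma I+us)q$ in distributions. Here we use \eqref{eq:pen0}, the uniform convergence of $p_{s,n}$ and $p_{e,n}$, and $v_n\to0$. Since $W_n\to W$, the identity $H_n=\delta W_n$ gives \eqref{eq:qW}.

\textbf{Step 4: the switching function.}
Put $R=\sigma D+u(p_e-c_V)$. By \eqref{eq:P},
\[
\dot\phi=\delta(\phi+\rho(i))-\rho'(i)v-sR .
\]
As $u$ is constant, $\ddot\phi=2\sigma s\kappa y_++\Gamma(x,p,h)$, where $\Gamma$ is smooth, affine in $h$, and independent of $\kappa$. Thus $\ddot\phi_n\ge-C$, which together with $\phi_n\to0$ forces $\dot\phi_n\to0$ locally uniformly. So $p_n$ converges locally uniformly, and the limit satisfies
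\begin{gather*}
p_e=q+\bar\rho/s,\qquad R=\delta\bar\rho/s,\qquad \sigma p_i=(\sigma-u)p_e+uc_V+R,\\
\dot p_e=(\delta+u)p_e-uc_V-R,\qquad \dot R=(u+\gamma I/s)R .
\end{gather*}
By \eqref{eq:pi}, $2\kappa_n(y_n)_+$ tends to $(\delta+\gamma)p_i-\dot p_i-c_H\hbm-c_{NH}-\gamma\bar\rho/s$. Substituting the relations above gives \eqref{eq:mu}.

Since $\ddot\phi_n\to0$ in distributions, $\Gamma(x,p,\hbm)=-\sigma s\mu$ at the limit. The terms $-\rho'\dot v$, $-\dot sR$ and $-s\dot R$ contribute $\sigma sI\rho'$, $-\delta I\bar\rho$ and $\sigma sI\rho'$ to $\partial_h\Gamma$ there. Their sum is $-2k\sigma^2s^2I$. With \eqref{eq:flat} this proves \eqref{eq:phi2}.
\end{proof}

The limit price $\mu$ is clearly nonnegative, but Section~\ref{sec:cycles} needs $\mu>\mu^*$. If $\mu<\mu^*$, a bounce is profitable by \eqref{eq:bounce}. The difficulty is that, by \eqref{eq:tail}, its effect on the future is controlled only when its length is $o(\kappa^{-1/3})$. To insert so small a bounce we first need a rate for $y_n\to0$.

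\begin{proposition}[Lower Bound for the Price]\label{prop:thr}
Suppose that $u_{\max}\notin\{\sigma,\gamma\}$. Then $\mu(t)>\mu^*(s(t))$ at all but finitely many $t\in E'$.
\end{proposition}

\begin{proof}
We have $\omega\ne0$, so $\mu(S,q)-\mu^*(S)=\omega\,(q-q^*(S))$ for a rational function $q^*$ with no pole where $0\le\hbm\le h_{\max}$. Solutions of \eqref{eq:q} are analytic on $(0,\infty)$ and not rational. This has two consequences. First, $\mu=\mu^*$ at only finitely many times. Second, $q^*$ satisfies \eqref{eq:q} at only finitely many points. It therefore suffices to prove $\mu\ge\mu^*$ at each time $t_0$ such that $q^*$ violates \eqref{eq:q} at $s(t_0)$. Write $K_\ell=[t_0-\ell,t_0+\ell]$.

\textbf{Step 1: the overshoot.}
For small fixed $\ell$ we claim that
\begin{equation}\label{eq:over}
\kappa\max_{K_\ell}y_+^{3/2}\le C\Lambda,\qquad \Lambda:=\max_{K_{2\ell}}|y|^{1/2}.
\end{equation}
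On an interval free of zeros of $\phi$, the function $\ddot y$ has a fixed sign and $|\ddot y|\ge c$. Such an interval in $K_{2\ell}$ has length at most $C\Lambda$. Rolle's theorem and $\ddot\phi\ge-C$ then give $|\dot\phi|\le C\Lambda$ on $K_{3\ell/2}$. By \eqref{eq:phi2}, $\int\kappa y_+\le C\Lambda$ over any subinterval of length $\Lambda$. If $y(t)>0$, then $y\ge y(t)/2$ on an interval of length $c\sqrt{y(t)}$ on one side of $t$, because $\ddot y$ is bounded. This proves \eqref{eq:over}.

\textbf{Step 2: the mean depth.}
Let $\ell_0$ be small and fixed. Suppose that $y\le\bar y$ on $K_{2\ell_0}$, where $0<\bar y\le C\kappa^{-2/3}$. Put
\[
X=\bar y-y\ge0,\qquad A=X+\bar y,\qquad \M(\ell)=\int_{K_\ell}A\,dt .
\]
We claim that
\begin{equation}\label{eq:depth}
\M(\ell_0/4)\le C\bar y .
\end{equation}
We have $|y|\le A$. Also $v^2\le CX$ on $K_{3\ell_0/2}$, because $X\ge0$, $\ddot X$ is bounded and $v\to0$. So $\sqrt A$ is uniformly Lipschitz, and
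\begin{equation}\label{eq:supA}
\max_{K_\ell}A^{3/2}\le C\M(\ell)\qquad(\ell_0/4\le\ell\le\ell_0).
\end{equation}
The main estimate is
\begin{equation}\label{eq:dg}
\M(\ell)\le C_2\,d^{-3}\bigl(\M(\ell+d)^{4/3}+\bar y\bigr),\qquad \ell_0/4\le\ell<\ell+d\le\ell_0 .
\end{equation}
It is proved by moving all the mass of $y$ to the end of the interval where mass is cheapest. Write $\M=\M(\ell+d)$ and $\mathcal E=\M^{4/3}+(\M/d)^{3/2}+\bar y$. We may assume $\M\le c_1d^3$ for a small fixed $c_1$, since \eqref{eq:dg} is otherwise trivial. It suffices to show that $d\,\M(\ell)\le C\mathcal E$.

\emph{Choice of endpoints.} The middle third of each component of $K_{\ell+d}\setminus K_\ell$ contains a point with $A\le3\M/d$. Move from it in the direction of decreasing $A$ as long as $|v|>\sqrt A/(2C_1)$. During this motion $\sqrt A$ decreases at a fixed rate, so the motion stops within time $C\sqrt{\M/d}\le d/6$. We obtain $t_1<t_2$ in $K_{\ell+d}$, on either side of $K_\ell$ and at distance at least $d/6$ from it, where
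\[
A\le3\M/d,\qquad |v|\le\sqrt A/(2C_1).
\]

\emph{Choice of $V$.} If a solution of \eqref{eq:q} meets $q^*$ near $s(t_0)$, the derivative of their difference has a fixed sign and is bounded away from zero near $s(t_0)$. Also $\dot S\le-c$. So for one of the indices $j\in\{1,2\}$, the solution $V$ of \eqref{eq:V} with $V'=q^*$ at $S(t_j)$ satisfies
\[
\mu(S,V'(S))-\mu^*(S)\ge c\,|t-t_j|\quad\text{on }[t_1,t_2].
\]
We compute reduced costs with this $V$.

\emph{Lower bound.} Evaluate $a,b$ at $S(t)$. By \eqref{eq:flat}, $-a-C\sqrt A\le\ddot X\le b+C\sqrt A$. Follow $X$ from $t$ for a time $|v|/b$ in the direction in which it decreases. On the way $A\le CA(t)$, and $S$ changes by $O(\sqrt{A(t)})$. Taylor's formula and $X\ge0$ give $X-v^2/(2b)\ge-CA^{3/2}$ at time $t$. The product in \eqref{eq:calib} is therefore at least $-CA^{3/2}$.

Multiply \eqref{eq:calib} by $\ee^{-\delta t}$ and integrate. The coefficients are Lipschitz in $t$, so their variation contributes $O(\int A^{3/2})$. So does the remainder in \eqref{eq:normal}. By \eqref{eq:supA}, $\int A^{3/2}\le C\M^{4/3}$, and the boundary terms are $O((\M/d)^{3/2})$. Since $-y=X-\bar y$, the optimal trajectory has
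\[
\mathcal I\ge c\,d\,\M(\ell)-C\mathcal E .
\]

\emph{Competitor.} Use junctions at $t_1$ and $t_2$, with the values of $A$ at those times, and rest in between. If $A\ge4\bar y$ at an endpoint, then $y_1\le-A/2$ and $T|v_1|\le A/2$. In that case \eqref{eq:junction} is nonpositive and carries no penalty. Otherwise its penalty is $O(\kappa\bar y^{5/2})=O(\bar y)$.

If the mass of $y$ is at least the mass of the two junctions, then $\int_{t_1}^{t_2}X\le C\mathcal E$ and we are done. If not, insert one bounce next to the junction at $t_j$, with $\epsilon$ chosen so that the masses agree. By \eqref{eq:supA}, $T+\epsilon\le C\M^{1/3}$. Hence $|\mu-\mu^*|\le C\M^{1/3}$ on the bounce, and \eqref{eq:bounce} is $O(\M^{4/3})$. The competitor has the same end states as the optimal trajectory, and its reduced cost is at most $C\mathcal E$. Optimality proves \eqref{eq:dg}.

\emph{Iteration.} As long as $\M(\ell')\ge\bar y^{3/4}$, decreasing $\ell'$ by $(4C_2)^{1/3}\M(\ell')^{1/9}$ at least halves $\M$, by \eqref{eq:dg}. Starting from $\ell_0$, these steps add up to $O(\M(\ell_0)^{1/9})=o(1)$. Thus $\M(\ell_0/2)\le\bar y^{3/4}$. One more use of \eqref{eq:dg} gives \eqref{eq:depth}.

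\textbf{Step 3: a profitable bounce.}
By \eqref{eq:over}, Step 2 applies with $\bar y=\kappa^{-2/3}$. With \eqref{eq:supA} it gives $|y|^{1/2}\le C\kappa^{-2/9}$ near $t_0$. By \eqref{eq:over} again, Step 2 applies on a smaller interval with $\bar y=C\kappa^{-22/27}$. For this $\bar y$ we have $\int A\le C\bar y$ on a fixed neighborhood of $t_0$.

Suppose that $\mu<\mu^*$ at $t_0$, and shrink the neighborhood so that $\mu-\mu^*\le-c$ on it. Choose $\epsilon^3=\kappa^{-55/54}$. Then
\[
\bar y=o(\epsilon^2),\qquad \kappa\bar y^{5/2}=o(\epsilon^3),\qquad \kappa\epsilon^6=o(\epsilon^3).
\]
By averaging, the neighborhood contains times $t_1$ and $t_2=t_1+2\epsilon$ with
\[
A(t_1)+A(t_2)+\epsilon^{-1}\int_{t_1}^{t_2}A\,dt\le C\bar y .
\]
On $[t_1,t_2]$ replace $y$ by a junction, a bounce of length $\epsilon$, a rest and a junction. Now take $V'$ to be the limit $q$ of Proposition~\ref{prop:mult}. The original reduced cost is at least $-C\bar y\epsilon=o(\epsilon^3)$, and the new one is at most $-c\epsilon^3$ by \eqref{eq:bounce}.

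At $t_2$ only $s$ has changed, by $\Delta S=O(\epsilon^3)$. There $\Delta U=-(q+o(1))\Delta S$. By \eqref{eq:tail}, the remaining cost changes by $p_{s,n}\Delta S+O(\kappa\epsilon^6)$. These two changes cancel up to $o(\epsilon^3)$. So $J_\kappa$ decreases, a contradiction.
\end{proof}

\subsection{The stop--go law}

Let $\Sigma\subset E$ consist of the points removed in Proposition~\ref{prop:mult} and the times at which $\mu\le\mu^*$. For $t\in E\setminus\Sigma$, let $Y_*^t$ be the optimal cycle of Lemma~\ref{lem:cell} for the constants $a(s(t))$, $b(s(t))$, $k(s(t))$, $\mu(t)$. Let $\tau(t)$ be its period.

\begin{theorem}[Stop--Go Law]\label{thm:main}
Suppose that $\Ps$ is feasible and $u_{\max}\notin\{\sigma,\gamma\}$. Let $\kappa_n\to\infty$, let solutions $(u_n,h_n)$ of $\mathcal P_{\kappa_n}$ converge weak-$*$, and let $E$ be a boundary-maintenance arc of the limit. Along a subsequence, $\Sigma$ is finite and the following holds on every compact interval $K\subset E\setminus\Sigma$.
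\begin{enumerate}
\item For large $n$, the control $h_n$ alternates finitely often between $h_{\max}$ and $0$ on $K$. Uniformly in $t\in K$, a lockdown or an open phase starting at $t$ has length, respectively,
\[
\frac{\hbm(s(t))}{h_{\max}}\,\frac{\tau(t)+o(1)}{\sqrt{\kappa_n}}
\qquad\text{or}\qquad
\Bigl(1-\frac{\hbm(s(t))}{h_{\max}}\Bigr)\frac{\tau(t)+o(1)}{\sqrt{\kappa_n}} .
\]
\item The number $N_n(K)$ of lockdowns starting in $K$ satisfies
\[
\boxed{\ \lim_{n\to\infty}\frac{N_n(K)}{\sqrt{\kappa_n}}=\int_K\frac{dt}{\tau(t)} .\ }
\]
\item If $t_n\to t\in K$, the functions $\theta\mapsto\kappa_n\bigl(i_n(t_n+\theta/\sqrt{\kappa_n})-I\bigr)$ are relatively compact in $C^1_{\rm loc}(\mathbb R)$, and every limit is a translate of $Y_*^t$.
\end{enumerate}
After $\td$, the price $\mu$ is determined by the limit policy through \eqref{eq:mu} and \eqref{eq:qW}, and no subsequence is needed.
\end{theorem}

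\begin{proof}
The set $\Sigma$ is finite by Propositions~\ref{prop:mult} and \ref{prop:thr}. Given $t_n\to t\in E\setminus\Sigma$ and scales $r=r_n\to0$, put
\[
Y_n(\theta)=\frac{y_n(t_n+r\theta)}{r^2},\qquad \Phi_n(\theta)=\frac{\phi_n(t_n+r\theta)}{\sigma s(t)\,r^2}.
\]
Freeze $a,b,k,\mu$ at $t$. By \eqref{eq:phi2}, locally uniformly in $\theta$,
\begin{equation}\label{eq:scaled}
\Phi_n''=(1+o(1))\,2\kappa_nr^2(Y_n)_+-\mu+2kY_n''+o(1).
\end{equation}
By \eqref{eq:flat}, up to $o(1)$, the function $Y_n''$ lies in $[-b,a]$, equals $-b$ where $\Phi_n>0$, and equals $a$ where $\Phi_n<0$.

\textbf{Step 1: the scale is at most $\kappa^{-1/2}$.}
Let $\Xi=|y|^{1/2}+|\dot y|+|\phi|^{1/2}+|\dot\phi|$. We show that $\Xi\le C\kappa^{-1/2}$ on compact subsets of $E\setminus\Sigma$.

Suppose that $\sqrt{\kappa_n}\,\Xi(t_n^0)\to\infty$ with $t_n^0\to t\in E\setminus\Sigma$. Let $K'$ be a small compact neighborhood of $t$, and put $\eta_n=(\max_{K'}\Xi)^{1/2}\to0$. Let $t_n$ maximize $\Xi(\cdot)-\eta_n|\cdot-t_n^0|$ on $K'$, and take $r=\Xi(t_n)$. Then
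\[
|t_n-t_n^0|\le\eta_n,\qquad \kappa_nr^2\to\infty,\qquad \Xi(t_n+r\theta)\le r(1+\eta_n|\theta|).
\]
Along a subsequence, $Y_n\to Y$ in $C^1_{\rm loc}$ and $\Phi_n\to\Phi$ locally uniformly. The functions $Y,Y',\Phi,\Phi'$ are bounded on $\mathbb R$, and the second condition in \eqref{eq:ext} holds a.e.\ on $\mathbb R$.

Integrating \eqref{eq:scaled} shows that $Y\le0$. On $\{Y<0\}$ the pair is an extremal, with $(\Phi'-2kY')'=-\mu<0$. Boundedness excludes unbounded components of this set, and Lemma~\ref{lem:ext}(1) excludes bounded ones. So $Y\equiv0$, and hence $\Phi\equiv0$. Since $\Phi_n''\ge-C$, also $\Phi_n'(0)\to0$. This contradicts $\Xi(t_n)=r$.

\textbf{Step 2: limits at scale $\kappa^{-1/2}$ are minimizers.}
Take any $t_n\to t\in K$ and $r=\kappa_n^{-1/2}$. By Step 1 and \eqref{eq:scaled}, a subsequence of $(Y_n,\Phi_n)$ converges in $C^1_{\rm loc}$ to a bounded extremal $(Y,\Phi)$ on $\mathbb R$.

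Let $\tilde Y$ satisfy $-b\le\tilde Y''\le a$ and agree with $Y$ outside $(-T,T)$. Enlarge $T$ until the cubic with the values and slopes of $Y$ at $\pm T$ has second derivative in $(-b,a)$ on $[-T,T]$. By taking convex combinations with this cubic, it suffices to treat the case where $\tilde Y''$ stays in a compact subset of $(-b,a)$ on $(-T,T)$.

Add to $\tilde Y$ a cubic tending to zero, so as to match the values and slopes of $Y_n$ at $\pm T$. After rescaling, this defines an admissible modification of $h_n$ through \eqref{eq:flat}. Its final state differs only in $S$, by $O(r^3)$. Apply Lemma~\ref{lem:compare}. The error is $O(r^4)$, we have $\hat k\to k$, and $\Delta\ddot y=-\sigma sI\Delta h+o(1)$. Dividing by $r^3$ and writing $Z=\tilde Y-Y$, we obtain
\[
0\le\int_{-T}^T\bigl\{\tilde Y_+^2-Y_+^2-2Y_+Z+\Phi Z''-kZ'^2\bigr\}d\theta .
\]
By \eqref{eq:ext}, $\int\Phi Z''=\int\{(2Y_+-\mu)Z-2kY'Z'\}$. The inequality thus reads $\int\mathcal L(\tilde Y,\tilde Y')\ge\int\mathcal L(Y,Y')$. Proposition~\ref{prop:rigid} shows that $Y$ is a translate of $Y_*^t$, which proves assertion 3.

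\textbf{Step 3: counting.}
By Lemma~\ref{lem:ext}(2), the zeros of $\Phi$ are simple. It is positive on intervals of length $\zeta\tau(t)$ and negative on intervals of length $(1-\zeta)\tau(t)$. The convergence $\Phi_n\to\Phi$ is in $C^1_{\rm loc}$, so on bounded sets $\Phi_n$ has exactly one zero near each zero of $\Phi$ and no others. Since the sequence $t_n$ was arbitrary, assertion 1 follows by compactness of $K$.

As $\tau$ is continuous, the integral of $\sqrt{\kappa_n}/\tau$ between the starts of consecutive lockdowns is $1+o(1)$, uniformly. Summing gives assertion 2.

The subsequence in the statement was used only to fix the limit $q$. After $\td$ that limit is given by \eqref{eq:qW}, which proves the last claim.
\end{proof}

\section{Small Capacity and Policy Implications}

\subsection{Existence of optimal boundary-maintenance arcs}

Theorem~\ref{thm:main} starts from an arc of a hard-constrained optimum. We now exhibit such arcs for the cost of \cite{MR}, with arbitrary $u_{\max}$ and $\td$.

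\begin{theorem}[Optimal Arcs at Small Capacity]\label{thm:occur}
Let $c_0=0$ and $c_H,c_V>0$. Suppose that
\[
\frac\gamma\beta<s_0<\min\Bigl\{1,\frac{\gamma}{\beta-h_{\max}}\Bigr\},\qquad
\mu^\circ:=c_H\frac{(\delta+\sigma)(\delta+\gamma)}{\sigma s_0}-c_H\beta-c_{NH}>0 .
\]
Let $(e_0,i_0)=I(\hat e_0,\hat\imath_0)$, where $\hat e_0\ge0$ and $\hat\imath_0>0$ are fixed and $\hat e_0+\hat\imath_0<1$. Then there is $t_c\ge\td$ with the following property. For every compact interval $K\subset(t_c,\infty)$ and all sufficiently small $I$, the problem $\Ps$ is feasible and every solution has $i=I$ and $u=0$ on $K$.
\end{theorem}

For every $\delta>0$, the inequalities hold when $s_0$ is slightly above $\gamma/\beta<1$ and $c_{NH}/c_H$ is small.

\begin{proof}
\textbf{Step 1: the limit $I\to0$.}
Freezing $s=s_0$ gives a linear cooperative system for $(\hat e,\hat\imath)=(e,i)/I$, equivalent to
\begin{equation}\label{eq:lin}
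\ddot{\hat\imath}+(\sigma+\gamma)\dot{\hat\imath}+\sigma\gamma\hat\imath=\sigma s_0\beta_h\hat\imath .
\end{equation}
Use $h=0$ until a time $t_a$ and $h=h_{\max}$ afterwards. The peak of $\hat\imath$ is continuous in $t_a$, is below $1$ for $t_a=0$, and is unbounded as $t_a\to\infty$. Choose $t_a$ so that the peak equals $1$. It is attained at some $t_b>t_a$, because $\ddot{\hat\imath}>0$ at critical points while $h=0$. From $t_b$ on, use $\hbm(s_0)$ instead. Call this control $h^\circ$ and its trajectory $\hat\imath^\circ$.

Every solution of \eqref{eq:lin} with these initial data and $\hat\imath\le1$ satisfies $\hat\imath\le\hat\imath^\circ$. On $[0,t_a]$ this follows from cooperativity, and after $t_b$ it is trivial. On $[t_a,t_b]$, the function $d=\ee^{(\sigma+\gamma)t/2}(\hat\imath-\hat\imath^\circ)$ is nonpositive at both ends and satisfies
\[
\ddot d\ge\Bigl(\frac{(\sigma-\gamma)^2}{4}+\sigma s_0(\beta-h_{\max})\Bigr)d,
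\]
so $d\le0$. Integrating \eqref{eq:lin} against $\ee^{-\delta t}$ gives
\[
\int_0^\infty\ee^{-\delta t}(c_Hh+c_{NH})\hat\imath\,dt=\text{const}-\mu^\circ\int_0^\infty\ee^{-\delta t}\hat\imath\,dt .
\]
Hence $h^\circ$ is the unique minimizer of the left side subject to $\hat\imath\le1$.

Since $s\le s_0$, the control $(0,h^\circ)$ is feasible for $\Ps$, and its cost divided by $I$ tends to this minimum. Optimal controls therefore have vaccination cost $O(I)$, so $s\to s_0$ locally uniformly. Their weak-$*$ limits are feasible for the linear problem and cost no more than its minimum. Thus $h\rightharpoonup^*h^\circ$, and the vaccination cost is in fact $o(I)$. Put $t_c=\max\{t_b,\td\}$. Locally uniformly after $t_c$,
\[
y/I\to0,\qquad v/I\to0,\qquad \delta W/I\to L^\circ:=c_H\hbm(s_0)+c_{NH}.
\]

\textbf{Step 2: contact times.}
Suppose that $i<I$ on a fixed compact interval after $t_c$, along a sequence $I\to0$. The classical maximum principle with fixed endpoints gives multipliers $(\lambda_0,p)$, normalized by $\lambda_0+\max|p|=1$. They satisfy \eqref{eq:chi}--\eqref{eq:pi} and the sign rule for $h$, with $\kappa=0$ and all cost coefficients multiplied by $\lambda_0\ge0$.

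Pass to a uniform limit, noting that $u\to0$ in $L^1$. As $h^\circ$ is interior, $s_0P=\lambda_0c_H$. Then \eqref{eq:P} gives $\sigma D=\delta P$, \eqref{eq:chi} gives $\dot p_s=\delta p_s$, and \eqref{eq:pi} gives $\gamma p_s=-\lambda_0\mu^\circ$. So $p_s$ is constant and hence zero. It follows that $\lambda_0=0$ and $p=0$, a contradiction. For small $I$ there are thus times $t_1,t_2$, on either side of $K$ and in a fixed compact subset of $(t_c,\infty)$, at which $y=v=0$.

\textbf{Step 3: between two contact times.}
Define $S$, $\Lbm$, $g$, $U$ and $\mu$ with the constant $u=0$. Along the optimal trajectory $\dot S=-\gamma i-us$, so on $[t_1,t_2]$ the variable $S$ covers an interval of length $O(I)$. Let $V$ solve \eqref{eq:V} with $V(s(t_2))=W(t_2)$. Then $V(S)$ is the cost of holding $i=I$ without vaccination until $s=s(t_2)$, and then following the time-shifted optimal continuation. This policy is feasible from time $t_1$, so $W(t_1)\le V(s(t_1))$.

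The holding time is bounded, so $\delta V/I\to L^\circ$ on this range of $S$. By \eqref{eq:V}, $V'\to0$, and so $\mu(S,V')\to\mu^\circ$. Repeat the computation of Lemma~\ref{lem:normal}, keeping the terms in the actual control $u(t)$. As $\rho\equiv c_H$, it gives
\[
L_0-(\dot U-\delta U)=-\mu y+O(y^2+v^2)+u\Bigl[c_Vs+c_H\Bigl(1-\frac sS\Bigr)-sV'+sg'y\Bigr],
\]
uniformly in $I$. We have $|y|\le I$. Also $v^2\le CI|y|$, because $y\le0$, $|\ddot y|\le CI$ and $v=o(I)$. For small $I$ the right side is thus at least $\frac12(\mu^\circ|y|+c_Vs_0u)$. The discounted integral of the left side over $[t_1,t_2]$ is $\ee^{-\delta t_1}(W(t_1)-V(s(t_1)))\le0$. Hence $y=0$ and $u=0$ on $[t_1,t_2]$.
\end{proof}

\begin{corollary}[Explicit Number of Lockdowns]
In the setting of Theorem~\ref{thm:occur}, let $u_{\max}\notin\{\sigma,\gamma\}$, fix $K$, and fix a sufficiently small $I$. Along any weak-$*$ convergent sequence of penalized optima with $\kappa_n\to\infty$,
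\[
\lim_{n\to\infty}\frac{N_n(K)}{\sqrt{\kappa_n}}=\frac{\sigma}{\sqrt{15\,\delta c_H}}\int_K s\,\sqrt{1+2\zeta(1-\zeta)}\;dt,
\qquad \zeta=\frac{\beta-\gamma/s}{h_{\max}},
\]
where $s$ is the susceptible fraction of the limit.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:occur} to a slightly larger interval. As $I\to0$, formula \eqref{eq:qW} gives $q\to0$. So $q-c_V<0$ and $\mu\to\mu^\circ$, while $a$, $b$ and $\mu^*$ are $O(I)$. For small $I$, the interval $K$ therefore avoids $\Sigma$, and the period is \eqref{eq:tau} with $k=\delta c_H/(2\sigma^2s^2)$. Now use Theorem~\ref{thm:main}.
\end{proof}

\subsection{Policy Implications}

Under a finite penalty, the boundary-maintenance law determines the \emph{share of time} spent in full lockdown, which is asymptotically $\hbm/h_{\max}$. It does not approximate the intensity of suppression. Indeed, in the setting of Section~\ref{sec:price}, Theorem~\ref{thm:bb} applies on all of $E$ for large $n$. There $|h_n-\hbm|=\hbm+h_n(1-2\hbm/h_{\max})$, and so
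\[
\int_E|h_n-\hbm|\,dt\longrightarrow\int_E2\hbm\Bigl(1-\frac{\hbm}{h_{\max}}\Bigr)dt>0 .
\]
Raising $\kappa$ brings the infection curve closer to the cap, but the policy only switches faster. A time grid must have a step of order at most $\kappa^{-1/2}$ to represent these switches.

\section{Conclusion and Future Directions}

In the SEIR model, a hard capacity limit and a steep quadratic cost of overflow give nearly the same epidemic but different policies. Where the hard-constrained limit holds infections at capacity, the penalized optimum is a stop--go policy. Under the hypotheses of Theorem~\ref{thm:main}, its period, duty cycle, infection profile and number of lockdowns are given to leading order by one convex problem in two variables.

Three questions remain open. We have not described the transition layers at the ends of an arc or at the exceptional times, so the count applies only away from them. Before the vaccine is available, we have not shown that the limiting shadow price is independent of the subsequence. Finally, the cycles rely on a cost that is linear in $h$ and on switches being free. A convex cost or a charge per switch would compete with them, and it would be useful to know how small such a term must be, relative to $\kappa$, for the law to survive.

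\end{document}
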